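\documentclass[a4paper,11pt]{article}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\Pr}{\mathrm P}
\newcommand{\cd}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ninf}[1]{\|#1\|_\infty}

\title{\sc Short Proofs for Community Detection by Graph Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharyya and Bickel proposed finding the communities of a network by spectral clustering of its matrix of graph distances. Their main theorem says that, in a stochastic block model satisfying four conditions, the method misclassifies $O(n^{1/2-\varepsilon})$ vertices. We prove this theorem, as stated, in a few lines. The proof shows that the theorem is vacuous: its first condition is never satisfied. We also show that other conditions cannot repair it for a fixed positive kernel, because every method then misclassifies a positive fraction of the vertices, even within the giant component. We therefore prove a non-vacuous version for growing degrees. The eigenvectors of the distance matrix recover all labels exactly in a range that includes degrees of order $n^s$ for every $s\in(0,1)$ with $1/s\notin\mathbb N$. This proof needs only Chernoff's bound and the min-max principle, and uses neither branching processes nor the Davis--Kahan theorem.
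\end{abstract}

\section{Introduction}
Community detection asks for a partition of the vertices of a network into groups with similar patterns of connection. Spectral methods attach a matrix to the network and cluster the rows of its leading eigenvectors. Bhattacharyya and Bickel \cite{BB} chose the matrix of shortest-path lengths. This paper concerns their guarantee for that choice, Theorem 4.5 of \cite{BB}.

\subsection{Algorithms}
The methods closest to our subject are the following.
\begin{enumerate}
\item Spectral clustering of the adjacency matrix or a Laplacian \cite{RCY}. Exact recovery follows from entrywise control of the spectral embedding \cite{LSTAP,EBW,MZ}.
\item Spectral clustering of the full distance matrix \cite{BB}. The sequel \cite{BB2} states a different result, on partial recovery in the symmetric sparse model, which we neither use nor assess.
\item Spectral clustering of the indicator matrix of pairs at distance $\ell$, or at most $\ell$, where $\ell$ is a small multiple of $\log n$ \cite{ABRS,SM}. These methods achieve partial recovery at bounded degree down to the Kesten--Stigum threshold.
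\item Likelihood-based clustering of distances to reference vertices \cite{RLRF}, supported by heuristics and experiments.
\end{enumerate}

\subsection{Theoretical Goal}
The goal in \cite{BB} is a bound of $O(n^{1/2-\varepsilon})$ on the number of misclassified vertices. The argument there couples neighborhoods with multi-type branching processes, derives a block-constant limit for the rescaled distance matrix, and applies the Davis--Kahan theorem. We know of no other proof of the theorem.

That argument needs distances within and between communities to differ at the scale $\log n$. For a fixed positive kernel they do not, by a theorem of Bollob\'as, Janson and Riordan \cite{BJR}. The equality of the two limits also appears in the heuristic calculation of \cite{RLRF}. So we have to decide both whether the theorem is true and whether it applies to any model.

\subsection{Contributions and Outline of the Paper}
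\begin{itemize}
\item[(a)] We prove the theorem of \cite{BB} as stated (Theorem \ref{thm_main}). It is true because its hypotheses are inconsistent, so it gives no information about the algorithm.
\item[(b)] We show that its conclusion fails for every method when the entries of the kernel are of a common order $o(\log n)$ (Theorem \ref{thm_low}). In particular, the guarantee intended in \cite{BB} for bounded degrees is false.
\item[(c)] We prove the conclusion, with no errors at all, under hypotheses that can be met (Theorem \ref{thm_exact}). This result concerns denser graphs, and we have not seen it stated elsewhere.
\end{itemize}
The obstruction in (b) is known: vertices of small degree cannot be labeled reliably even when all other labels are given. See \cite{MX} for this remark and \cite{ZZ} for sharp minimax rates. We include a short proof of the form we need.

Several ideas in (c) are borrowed. Exposing neighborhoods layer by layer is the classical way to find the diameter of a random graph \cite{Bol,FM}. Distance indicators are compared with path counts in \cite{ABRS,SM}. Squaring a matrix to gain concentration appears in \cite{RCY}, and matrix powers replace the Davis--Kahan theorem in \cite{MZ}. The last clustering step is a standard one, as in \cite{LSTAP}.

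Section \ref{sec_prel} fixes the model and Section \ref{sec_algo} recalls the algorithm. Section \ref{sec_theory} gives the results, followed by their proofs. Section \ref{sec_appl} applies them to examples and Section \ref{sec_con} lists what is left open. The Appendix proves the probabilistic lemma behind (c).

\section{Preliminaries}
\label{sec_prel}
Let $G$ be a graph on $V=[n]$, $n\ge3$, with adjacency matrix $A$ and graph distance $d_G$. We write $\one$ for the all-ones vector and $J=\one\one^T$. For a vector, $\ninf{\cdot}$ is the largest absolute entry. For a matrix it is the induced norm, that is, the largest absolute row sum. ``With high probability'' means with probability tending to one.

\subsection{Model for Community Detection}
\begin{definition}
Let $\pi$ be a probability vector on $[Q]$ with positive entries, and let the \textbf{kernel} $K$ be a symmetric nonnegative $Q\times Q$ matrix. In the \textbf{stochastic block model}, the labels $\xi(u)$, $u\in V$, are independent with law $\pi$. Given the labels, each pair $uv$ is an edge independently with probability $\min\{K_{\xi(u)\xi(v)}/n,1\}$.
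\end{definition}
The blocks are $V_a=\xi^{-1}(a)$, of sizes $n_a$. For an assignment $\hat\xi$ and a set $U\subseteq V$, put
\[
\err_U(\hat\xi)=\min_{\tau}\,|\{u\in U:\xi(u)\ne\tau(\hat\xi(u))\}|,
\]
where $\tau$ runs over the permutations of $[Q]$.

\begin{definition}
The \textbf{integral operator} of the model is $(T_Kx)_a=\sum_bK_{ab}\pi_bx_b$, and $\lambda=\|T_K\|$ is its norm on $L^2(\pi)$.
\end{definition}
Section 4.1 of \cite{BB} defines $\lambda=\|T_K\|$, but also equates it with the largest eigenvalue $\tilde\lambda$ of the matrix $(\pi_aK_{ab}\pi_b)$. The two numbers differ in general, so we treat both readings.

\subsection{Known Results}
We use Chernoff's bound in the following form \cite[Theorems 2.1 and 2.8]{JLR}. If $Y$ is a sum of independent Bernoulli variables, $\E Y\le m$ and $0<t\le1$, then
\begin{equation}
\label{eq_chernoff}
\Pr[\,|Y-\E Y|>tm\,]\le2e^{-t^2m/3}.
\end{equation}
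The next result is used only in the examples of Section \ref{sec_appl}.
\begin{theorem}[{\cite[Theorems 3.1 and 3.14]{BJR}}]
\label{thm_bjr}
Fix $\pi$ and a kernel $K$ with positive entries and $\|T_K\|>1$. With high probability the largest component has $\Theta(n)$ vertices. For two uniformly chosen vertices $u,v$ of this component, $d_G(u,v)/\log n\to1/\log\|T_K\|$ in probability.
\end{theorem}

\section{Algorithm}
\label{sec_algo}
The method of \cite{BB} takes $G$ and $Q$ as input.
\begin{enumerate}
\item Compute $D=[d_G(u,v)]$ on the largest component of $G$.
\item Form a matrix $W$ of orthonormal eigenvectors in one of two ways.
\begin{itemize}
\item[(a)] \emph{Direct version.} Use the $Q$ eigenvalues of $D$ that are largest in absolute value.
\item[(b)] \emph{Centered version.} Use the $r$ largest eigenvalues of $\bar D=-HD^{\circ2}H$. Here $D^{\circ2}$ is the entrywise square and $H$ is the orthogonal projection onto $\one^\perp$.
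\end{itemize}
\item Apply $Q$-means: choose $Q$ centers, and an assignment $\hat\xi$ of the rows of $W$ to them, minimizing the sum of squared distances.
\end{enumerate}
Two comments relate this description to \cite{BB}.
\begin{itemize}
\item[(i)] The direct version is the one analyzed in the proof of Theorem 4.5 there. The algorithm displayed there is the centered version with $r=Q$, with a Gaussian mixture fit as an alternative to Step 3. Theorems \ref{thm_main} and \ref{thm_low} cover all these variants. Theorem \ref{thm_exact} covers the direct version, and the centered version with $r=Q-1$, which is the number of block-constant directions left after centering.
\item[(ii)] In \cite{BB} distances are capped at a constant multiple of $\log n$. In Theorem \ref{thm_exact} the diameter is $o(\log n)$, so the cap has no effect for large $n$.
\end{itemize}

\section{Theory}
\label{sec_theory}
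Part I treats the theorem of \cite{BB} and the sparse regime. Part II treats growing degrees.

\subsection{Results of Part I}
Let $\cd$ be the $Q\times Q$ matrix with $\cd_{aa}=1/\log(\pi_aK_{aa})$ and $\cd_{ab}=1/\log\lambda$ for $a\ne b$. The conditions of \cite{BB} are as follows.
\begin{itemize}
\item[(C1)] $\lambda<\min_a\pi_aK_{aa}$.
\item[(C2)] The eigenvalues of $\cd$ are bounded below by a positive constant.
\item[(C3)] The distances between rows of the eigenvector matrix of $\cd$ are bounded below by a positive constant.
\item[(C4)] $n_a>\theta n$ for all $a$, where $\theta>0$ is a constant.
\end{itemize}

\begin{theorem}[Theorem 4.5 of \cite{BB}]
\label{thm_main}
Under (C1)--(C4), the output of the algorithm satisfies $\err_V(\hat\xi)=O(n^{1/2-\varepsilon})$ with high probability. The same holds with $\tilde\lambda$ in place of $\lambda$, provided $\tilde\lambda>1$.
\end{theorem}
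The proviso is the standing assumption of Theorems 4.1 and 4.3 of \cite{BB}, on which the original proof rests. Without it the second reading is false, as Section \ref{sec_counter} shows.

In the remaining results $Q\ge2$, and the kernel has the form
\begin{equation}
\label{eq_scale}
K=dB,\qquad 1\le d\le n,\qquad \beta\le B_{ab}\le1\ \text{ for all }a,b,
\end{equation}
where $\beta>0$ is a constant. Expected degrees are then of order $d$. Every fixed kernel with positive entries has this form with $d$ constant.

\begin{theorem}
\label{thm_low}
Fix $Q\ge2$, $\pi$ and $\gamma>0$, and assume \eqref{eq_scale} with $d=o(\log n)$. There is a constant $C$ such that, for every assignment $\hat\xi$ and every set $U\subseteq V$ computed from $G$,
\[
\Pr\left[\,|U|\ge\gamma n\ \text{ and }\ \err_U(\hat\xi)<ne^{-Cd}\,\right]=o(1).
\]
\end{theorem}
One may take $U$ to be $V$ or a giant component. The number of errors is then $n^{1-o(1)}$, and it is of order $n$ when $d$ is bounded.

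\subsection{Results of Part II}
We now drop (C1) and (C3), and require positive definiteness of $B$ in place of $\cd$.

\begin{theorem}
\label{thm_exact}
For all $\alpha,\beta,\theta>0$ there is a constant $L$ with the following property. Assume \eqref{eq_scale}, let all eigenvalues of $B$ be at least $\alpha$, and condition on labels satisfying (C4). Suppose that for some integer $k\ge1$, which may depend on $n$,
\begin{equation}
\label{eq_range}
L^kd^k\le n\le\frac{d^{k+1}}{L^k\log n}.
\end{equation}
Then, with probability at least $1-6n^{-3}$, the graph is connected, and both the direct version and the centered version with $r=Q-1$ give $\err_V(\hat\xi)=0$.
\end{theorem}

\subsubsection{Sketch of Proof of Part II}
The diameter is at most $k+1$, so $D=(k+1)J-d^kM$, where the main term of $M$ records the pairs at distance $k$. We show that $M^2$ is close to a block-constant matrix in the norm $\ninf{\cdot}$. Applying the eigenvector equation twice then shows that each leading eigenvector is nearly constant on blocks, entry by entry. Since there are $Q$ orthonormal vectors of this kind, they must separate the $Q$ blocks. No estimate of the other eigenvalues is needed.

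\subsection{Proof of Theorem \ref{thm_main} and Theorem \ref{thm_low}}
\subsubsection{Proof of Theorem \ref{thm_main}}
Let $e_a$ be a coordinate vector. Since $K$ is nonnegative, $T_Ke_a\ge\pi_aK_{aa}e_a\ge0$ entrywise. Hence
\[
\lambda=\|T_K\|\ge\pi_aK_{aa}\qquad\text{for every }a.
\]
So (C1) never holds, and the first assertion follows.

Now use $\tilde\lambda>1$ in place of $\lambda$. If $Q=1$, no vertex can be misclassified. If $Q\ge2$, then (C1) gives $\cd_{11},\cd_{22}<\cd_{12}$. Thus $(e_1-e_2)^T\cd(e_1-e_2)<0$, contradicting (C2). \qed

The argument applies to each $n$ separately, so it allows $K$ and $Q$ to depend on $n$. The same entrywise inequality also excludes (C1) if $\lambda$ is read as the $\ell^1$ operator norm or the spectral radius of $T_K$.

\subsubsection{Proof of Theorem \ref{thm_low}}
By \eqref{eq_chernoff}, $G$ has at most $dn$ edges with high probability. Condition on such a graph, and on any independent randomness used by the method. This fixes $\hat\xi$ and $U$, and we may suppose $|U|\ge\gamma n$. At most $\gamma n/2$ vertices have degree above $4d/\gamma$. So the set $U'$ of vertices of $U$ with degree at most $4d/\gamma$ has size at least $\gamma n/2$.

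Let $u\in U'$. Given $G$ and all other labels, the probability that $\xi(u)=a$ is proportional to
\[
\pi_a\prod_{v:\,A_{uv}=1}B_{a\xi(v)}\prod_{v\ne u:\,A_{uv}=0}\left(1-\frac{dB_{a\xi(v)}}n\right).
\]
These weights sum to at most one. For $n\ge2d$, each is at least
\[
q=\beta^{4d/\gamma}e^{-2d}\min_b\pi_b.
\]
So every label has conditional probability at least $q$. By averaging, this remains true when only some of the other labels are given.

Fix a permutation $\tau$ and reveal the labels in $U'$ one at a time. As $Q\ge2$, each differs from $\tau(\hat\xi(u))$ with conditional probability at least $q$. The number of differences therefore stochastically dominates $\mathrm{Bin}(|U'|,q)$, whose mean is $n^{1-o(1)}$. By \eqref{eq_chernoff} and a union bound over the $Q!$ permutations, $\err_U(\hat\xi)\ge q\gamma n/4$ with high probability. Since $d\ge1$, this is at least $ne^{-Cd}$ for a suitable $C$. \qed

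\subsection{Neighborhood Exploration Results}
\label{sec_expl}
For the rest of Section \ref{sec_theory} we assume the hypotheses of Theorem \ref{thm_exact}. Put $\delta=L^{-k/2}$. By \eqref{eq_range},
\begin{equation}
\label{eq_delta}
d^k/n\le\delta^2,\qquad \log n\le\delta^2d^{k+1}/n\le\delta^2d.
\end{equation}
The letter $C$ denotes constants that depend only on $\alpha,\beta,\theta$; note that $Q\le1/\theta$. We choose $L$ last. Each quantity $C^k\delta=(C/\sqrt L)^k$ is then as small as we wish, uniformly in $k$.

For matrices, write $F\approx F'$ if $\ninf{F-F'}\le C^k\delta$. Such a relation may be multiplied on either side by a matrix of norm at most $C^k$. Up to $2k$ relations with a common constant may be added.

Let $\Pi$ be the orthogonal projection that averages a vector over each block. Define $n\times n$ symmetric matrices by
\[
X=A/d,\qquad P_{uv}=B_{\xi(u)\xi(v)}/n,\qquad (S_j)_{uv}=d^{-j}\,1[d_G(u,v)=j].
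\]
Then $\Pi P=P\Pi=P$, $\ninf\Pi=1$ and $\ninf P\le1$. Also $0\le S_j\le X^j$ entrywise.

\begin{lemma}
\label{lm_expl}
With probability at least $1-6n^{-3}$, the following all hold.
\begin{itemize}
\item[(a)] $\ninf X\le2$ and $X\Pi\approx P$.
\item[(b)] $S_jX\approx S_{j+1}$, uniformly for $0\le j<k$.
\item[(c)] $|(S_kX-S_kP)_{uw}|\le C^k\delta/n$ whenever $d_G(u,w)>k$.
\item[(d)] $S_kX\approx S_kP$.
\end{itemize}
\end{lemma}
The Appendix derives this lemma from \eqref{eq_chernoff}. From now on we work on its event, and the argument is deterministic.

\begin{lemma}
\label{lm_dist}
The diameter of $G$ is at most $k+1$, and
\[
D=(k+1)J-d^kM_1,\qquad D^{\circ2}=(k+1)^2J-(2k+1)d^kM_2,
\]
where each $M\in\{M_1,M_2\}$ is symmetric and satisfies
\begin{equation}
\label{eq_M}
\ninf M\le C^k,\qquad M\Pi\approx P^k,\qquad M^2\approx P^{2k}.
\end{equation}
\end{lemma}
\begin{proof}
We have the telescoping sums
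\[
X^k-S_k=\sum_{j=0}^{k-1}(S_jX-S_{j+1})X^{k-1-j},\qquad
X^m\Pi-P^m=\sum_{i=0}^{m-1}X^i(X\Pi-P)P^{m-1-i}.
\]
By Lemma \ref{lm_expl}(a) and (b), they give $S_k\approx X^k$, and $X^m\Pi\approx P^m$ for $1\le m\le2k$. Hence $S_k\Pi\approx P^k$. Using (d) in the third step,
\[
S_k^2\approx X^{2k}\approx X^{k-1}S_kX\approx X^{k-1}S_kP\approx X^{2k-1}\Pi P\approx P^{2k}.
\]
As $\ninf{S_k}\le2^k$, every $M\approx S_k$ satisfies \eqref{eq_M}.

The entries of $P$ are at least $\beta/n$, and $S_k\Pi\approx P^k$. So every row sum of $S_k$ is at least $\beta^k-C^k\delta$. If $d_G(u,w)>k$, then (c) gives
\[
n(S_kX)_{uw}\ge\beta^{k+1}-C^k\delta>0.
\]
Thus $w$ has a neighbor at distance $k$ from $u$, and the diameter is at most $k+1$. The two formulas now hold with
\[
M_1=\sum_{j=0}^k(k+1-j)\,d^{j-k}S_j,\qquad
M_2=\sum_{j=0}^k\frac{(k+1)^2-j^2}{2k+1}\,d^{j-k}S_j.
\]
In each sum the last term is $S_k$, and the other terms have total norm at most $(k+1)2^k/d$. Since $1/d\le\delta$ by \eqref{eq_delta}, we get $M_1\approx S_k$ and $M_2\approx S_k$.
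\end{proof}

\subsection{Proof of Theorem \ref{thm_exact}}
Put $\sigma=(\alpha\theta)^k/2$, so that $\sigma\le1$. The first lemma takes the place of perturbation theory.

\begin{lemma}
\label{lm_eig}
Let $M$ satisfy \eqref{eq_M}, and let $\|x\|_2=1$.
\begin{itemize}
\item[(a)] If $\Pi x=x$, then $x^TMx\ge\sigma$.
\item[(b)] If $Mx=\nu x+c\one$ for real $\nu,c$ with $|\nu|\ge\sigma$, then $\ninf{x-\Pi x}\le C^k\delta/\sqrt n$.
\end{itemize}
\end{lemma}
\begin{proof}
By (C4), $\ninf{\Pi x}\le(\theta n)^{-1/2}$.

(a) If $x$ equals $f_a$ on $V_a$, then $x^TPx\ge\frac\alpha n\sum_an_a^2f_a^2\ge\alpha\theta$. So the eigenvalues of $P$ on the invariant space of block-constant vectors are at least $\alpha\theta$. Therefore
\[
x^TMx\ge x^TP^kx-n\ninf x^2\,\ninf{M\Pi-P^k}\ge(\alpha\theta)^k-C^k\delta\ge\sigma.
\]

(b) Applying $M$ again gives $M^2x=\nu^2x+\nu c\one+cM\one$. Since $(I-\Pi)\one=0$ and $(I-\Pi)P=0$,
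\[
\nu^2(x-\Pi x)=(I-\Pi)\left[(M^2-P^{2k})x-c\,(M\Pi-P^k)\one\right].
\]
Also $|c|\le(\ninf M+|\nu|)\ninf x$. Hence
\[
\ninf{x-\Pi x}\le C^k\delta\,\frac{1+\ninf M+|\nu|}{\nu^2}\,\ninf x\le C^k\delta\,\ninf x,
\]
with a larger $C$ in the last step. Once $C^k\delta\le1/2$, this gives $\ninf x\le2\ninf{\Pi x}\le2(\theta n)^{-1/2}$, and (b) follows.
\end{proof}

\begin{lemma}
\label{lm_means}
Let $W\in\R^{n\times Q}$ have orthonormal columns, and let every row of $W-\Pi W$ have length at most $\frac18\sqrt{\theta/n}$. Then $Q$-means on the rows of $W$ returns the blocks.
\end{lemma}
\begin{proof}
Let $w_u$ be the rows of $\sqrt n\,W$ and $z_a$ their average over $V_a$. Then $\|w_u-z_{\xi(u)}\|_2\le\sqrt\theta/8\le1/8$.

The $Q\times Q$ matrix $Z$ with rows $\sqrt{n_a/n}\,z_a$ has the same singular values as $\Pi W$. They are at least $1-\|W-\Pi W\|_F\ge1/2$. So for $a\ne b$,
\[
\|z_a-z_b\|_2=\left\|Z^T\left(\sqrt{n/n_a}\,e_a-\sqrt{n/n_b}\,e_b\right)\right\|_2\ge\tfrac12\sqrt{n/n_a+n/n_b}\ge1.
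\]
Using the $z_a$ as centers costs at most $\theta n/64$. In an optimal solution, each block $V_a$ therefore has a row within $1/8$ of some center $c_a$, and then $\|c_a-z_a\|_2\le1/4$. The $c_a$ are distinct, so they are all the centers. Each row of block $a$ is within $3/8$ of $c_a$ and at least $5/8$ from every other center. It is thus assigned to $c_a$.
\end{proof}

We can now finish the proof. Let $E$ be the $(Q-1)$-dimensional space of block-constant vectors orthogonal to $\one$.

\emph{Direct version.} By Lemmas \ref{lm_dist} and \ref{lm_eig}(a), $x^TDx\le-\sigma d^k$ for every unit vector $x\in E$. By the min-max principle, $D$ has at least $Q-1$ eigenvalues at most $-\sigma d^k$. It also has an eigenvalue at least $\one^TD\one/n\ge n-1\ge\sigma d^k$. So every column $x$ of $W$ satisfies $Dx=-\nu d^kx$ with $|\nu|\ge\sigma$. This equation has the form $M_1x=\nu x+c\one$.

\emph{Centered version.} Here $\bar D=(2k+1)d^kHM_2H$. Testing on $E$ shows that the $Q-1$ largest eigenvalues of $HM_2H$ are at least $\sigma$. So every column $x$ of $W$ is orthogonal to $\one$ and satisfies $M_2x=\nu x+c\one$ with $\nu\ge\sigma$. Append the constant column $\one/\sqrt n$, which does not affect $Q$-means.

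In both cases $W$ now has $Q$ orthonormal columns. By Lemma \ref{lm_eig}(b), every row of $W-\Pi W$ has length at most $C^k\delta/\sqrt n$. For $L$ large enough, Lemma \ref{lm_means} applies and gives $\err_V(\hat\xi)=0$. \qed

\section{Application}
\label{sec_appl}
\subsection{Bounded Degrees}
\label{sec_counter}
Take $Q=2$, $\pi=(\frac12,\frac12)$, $K_{11}=K_{22}=a$ and $K_{12}=b$. Then $\|T_K\|=(a+b)/2$ and $\tilde\lambda=(a+b)/4$. Read the conditions with $\tilde\lambda$ in place of $\lambda$. Condition (C3) holds because the rows of an orthogonal matrix are $\sqrt2$ apart, and (C4) holds with high probability for $\theta=1/3$.
\begin{itemize}
\item[(a)] For $(a,b)=(\frac52,\frac12)$ we have $\tilde\lambda=\frac34<\frac54=\pi_1K_{11}$. The eigenvalues of $\cd$ are $1/\log\frac54\pm1/\log\frac43$, and both are positive. So (C1)--(C4) hold, and only the proviso $\tilde\lambda>1$ fails.
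\item[(b)] For $(a,b)=(10,2)$ we have $1<\tilde\lambda=3<5=\pi_1K_{11}$. The eigenvalues of $\cd$ are $1/\log5\pm1/\log3$, and neither is zero. So all hypotheses hold if (C2) is weakened to a bound on absolute values.
\end{itemize}
Both models have a giant component by Theorem \ref{thm_bjr}. By Theorem \ref{thm_low}, every method misclassifies $\Theta(n)$ of its vertices. Thus both relaxations of Theorem \ref{thm_main} are false.

Example (b) also locates an error in the original argument. Theorem 4.1(i) of \cite{BB} puts the typical distance within a block at $\log n/\log5$. By Theorem \ref{thm_bjr} it is $\log n/\log6$, because paths may pass through the other block.

\subsection{Growing Degrees}
Fix $\pi$ and a positive definite $B$ with entries in $(0,1]$. An example is the planted partition model, with diagonal entries $1$ and all other entries $\beta<1$. Condition (C4) holds with high probability for any $\theta<\min_a\pi_a$. For large $n$, condition \eqref{eq_range} holds in the following cases, so recovery is exact with high probability.
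\begin{itemize}
\item[(a)] $d=n^s$, where $0<s<1$ and $1/s\notin\mathbb N$. Take $k=\lfloor1/s\rfloor$.
\item[(b)] More generally, $\log d/\sqrt{\log n}\to\infty$ and $\log n/\log d$ stays bounded away from the integers. Take $k=\lfloor\log n/\log d\rfloor$. Then $k=o(\log d)$, so $L^k\log n=d^{o(1)}$.
\end{itemize}

\section{Conclusion}
\label{sec_con}
The main theorem of \cite{BB} follows from the inequality $\|T_K\|\ge\pi_aK_{aa}$, which shows that it applies to no model. Its error bound is unattainable for fixed positive kernels. In the range \eqref{eq_range}, however, the procedure analyzed there recovers every label, and the proof is elementary.

Theorem \ref{thm_exact} does not cover all growing degrees. It needs $\log d$ to be at least of order $\sqrt{\log n}$, and it omits the windows around $d^k=n$ in which the diameter changes. It also makes no claim about the centered version with $r=Q$ or about the Gaussian mixture step. We leave these cases open.

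\section*{Appendix: Neighborhood Exploration Results}
\subsection*{A1. Proof of Lemma \ref{lm_expl}}
Take $L$ so large that $5Q\delta\le1$. By \eqref{eq_chernoff} and \eqref{eq_delta}, if $Y$ is a sum of independent Bernoulli variables with $\E Y\le m$ and $m\ge d^{k+1}/n$, then
\begin{equation}
\label{eq_dev}
|Y-\E Y|\le4\delta m
\end{equation}
except with probability $2n^{-5}$. In particular, any $m\ge d$ is large enough. We apply \eqref{eq_dev} at most $nQ+nk+n^2\le3n^2$ times, so the total failure probability is at most $6n^{-3}$.

\emph{Part (a).} Apply \eqref{eq_dev} with $m=d$ to the number of neighbors of $u$ in $V_b$, for every $u$ and $b$. Its mean differs from $d\sum_{v\in V_b}P_{uv}$ by at most $d/n\le\delta d$, because there are no loops. Thus
\[
\ninf{X\Pi-P}=\max_u\sum_b\Big|\sum_{v\in V_b}(X-P)_{uv}\Big|\le5Q\delta.
\]
It follows that
\begin{equation}
\label{eq_deg}
\deg v\le d\,(P\one)_v+5Q\delta d\le2d\qquad\text{for all }v,
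\end{equation}
which proves (a).

\emph{Exposing one layer.} Fix $u$ and $0\le j\le k$. Let $\Gamma_i$ be the set of vertices at distance $i$ from $u$, and $R$ the set at distance greater than $j$. Put $g=(2d)^j$ and, for $w\in V$,
\[
y_w=\sum_{v\in\Gamma_j}A_{vw}=d^{j+1}(S_jX)_{uw},\qquad
\mu_w=d\sum_{v\in\Gamma_j}P_{vw}=d^{j+1}(S_jP)_{uw}.
\]
Condition on $\Gamma_0,\dots,\Gamma_j$ only, and not on \eqref{eq_deg}. These sets are determined by the pairs that meet $\Gamma_0\cup\dots\cup\Gamma_{j-1}$. So the pairs between $\Gamma_j$ and $R$ keep their original independent laws. The variables $y_w$, $w\in R$, are therefore independent Bernoulli sums with means $\mu_w$.

We apply \eqref{eq_dev} only when the exposed sets satisfy $|\Gamma_i|\le(2d)^i$ for all $i\le j$. This is always so when \eqref{eq_deg} holds. In that case
\begin{equation}
\label{eq_mu}
\mu_w\le gd/n,\qquad |V\setminus R|\le2g,\qquad \sum_{w\notin R}\mu_w\le2g^2d/n\le C^k\delta d^{j+1},
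\end{equation}
where the last step uses $g/n\le2^k\delta$. On the event \eqref{eq_deg} we also have
\begin{equation}
\label{eq_mass}
\sum_{w\in V}y_w=\sum_{v\in\Gamma_j}\deg v\le\sum_{w\in V}\mu_w+5Q\delta gd\le\sum_{w\in R}\mu_w+C^k\delta d^{j+1}.
\end{equation}

\emph{Part (b).} Let $j<k$. The vertices $w\in R$ join $\Gamma_{j+1}$ independently. Each does so with probability at most $\mu_w$ and at least $1-e^{-\mu_w}\ge\mu_w-\mu_w^2$. Since $d^{j+1}/n\le\delta$, we have $\sum_w\mu_w^2\le(gd)^2/n\le C^k\delta d^{j+1}$. So \eqref{eq_dev} with $m=gd$ gives
\[
|\Gamma_{j+1}|\ge\sum_{w\in R}\mu_w-C^k\delta d^{j+1}.
\]
Now $y_w\ge1[w\in\Gamma_{j+1}]$ for every $w$. Hence, by \eqref{eq_mass},
\[
\sum_{w\in V}\big|y_w-1[w\in\Gamma_{j+1}]\big|=\sum_{w\in V}y_w-|\Gamma_{j+1}|\le C^k\delta d^{j+1}.
\]
Dividing by $d^{j+1}$ gives the bound in (b) for row $u$.

\emph{Parts (c) and (d).} Let $j=k$. Apply \eqref{eq_dev} with $m=gd/n$ to each $y_w$, $w\in R$. This gives $|y_w-\mu_w|\le4\delta gd/n$, which is (c). Summing,
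\[
\sum_{w\in R}|y_w-\mu_w|\le C^k\delta d^{k+1}.
\]
Together with \eqref{eq_mass}, this shows $\sum_{w\notin R}y_w\le C^k\delta d^{k+1}$. By \eqref{eq_mu}, the same bound holds for $\sum_{w\notin R}\mu_w$. Adding the three estimates and dividing by $d^{k+1}$ gives the bound in (d) for row $u$. \qed

\end{document}
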